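# Containment for Non-Recursive Ontology-Mediated Queries Is coNExpTime^NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Berger and Pieris determined the complexity of containment for ontology-mediated queries (OMQs) based on linear, sticky and guarded tuple-generating dependencies (tgds). For non-recursive tgds they proved $\mathrm P^{\mathrm{NEXP}}$-hardness and conjectured completeness. We show that the problem is coNExpTime$^{\mathrm{NP}}$-complete, so the conjecture fails unless the two classes coincide. Hardness holds for constant-free tgds of arity two, over a data schema with a single binary predicate.

We also settle two cases in which the queries come from different languages, both for unbounded arity. Containment of sticky in non-recursive OMQs is coNExpTime$^{\mathrm{NP}}$-complete. Containment of guarded in sticky OMQs is 3ExpTime-complete, which corrects an earlier claim of membership in 2ExpTime. As applications, we obtain the complexity of equivalence and of distribution over components for non-recursive OMQs.

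## 1. Introduction

**Motivation and goals.** An *ontology-mediated query* (OMQ) is a triple $(\mathbf S,\Sigma,q)$. It is posed on databases over the data schema $\mathbf S$, and returns the answers to $q$ that follow from the database and the ontology $\Sigma$. We consider ontologies given by *tuple-generating dependencies* (tgds), and conjunctive queries $q$. Many static analysis tasks rest on *containment*: is every answer to $Q_1$ also an answer to $Q_2$, on every database?

Barceló, Berger and Pieris [2] studied this problem for the main decidable classes of tgds. They showed that it is PSpace-complete for linear, coNExpTime-complete for sticky, and 2ExpTime-complete for guarded tgds. They left two cases open: containment between non-recursive OMQs, and containment of a sticky OMQ in a non-recursive one. Our goal is to close both.

**The context.** Evaluating a non-recursive OMQ is NExpTime-complete [19]. Containment is shown in [2] to be in ExpSpace and $\mathrm P^{\mathrm{NEXP}}$-hard, and is conjectured there to be $\mathrm P^{\mathrm{NEXP}}$-complete. The appendix of [2] also names the sharper upper bound coNExpTime$^{\mathrm{NP}}$, so our contribution to this case is the lower bound. For non-recursive Datalog, where tgds have no existential variables, containment is only coNExpTime-complete [4].

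The reduction in [2] uses a tiling problem from [13]. Its databases store a word of polynomial length, and the queries perform NExpTime computations on that word. A smallest counterexample to containment can be exponentially large, but the reduction does not use this. Ours does.

| Containment of | Arity | Stated in [2] | This paper |
|---|---|---|---|
| non-recursive in non-recursive | arbitrary or bounded | $\mathrm P^{\mathrm{NEXP}}$-hard, in ExpSpace | **coNExpTime$^{\mathrm{NP}}$-c** |
| sticky in non-recursive | arbitrary | NExpTime-hard, in ExpSpace | **coNExpTime$^{\mathrm{NP}}$-c** |
| guarded in sticky | arbitrary | 2ExpTime-c | **3ExpTime-c** |
| guarded in sticky | bounded | 2ExpTime-c | 2ExpTime-c |

*Table 1: Complexity of OMQ containment. New results are in bold.*

**Our contributions.** Table 1 gives an overview.

*Non-recursive sets of tgds.* We prove that containment is coNExpTime$^{\mathrm{NP}}$-complete (Theorem 4). The left-hand side (LHS) query forces the database to spell a word of exponential length. The right-hand side (RHS) query creates a null for every word of that length, identifies the nulls that the database spells, and runs a nondeterministic machine on them.

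Representing exponentially large objects by repeated pairing goes back to Dantsin and Voronkov [12], and is also used in [2]. We shorten computations by Savitch's doubling argument [21]. The additional step is to compare the paired objects with an exponentially large database. This lets the quantifier over databases contribute a full exponential alternation.

We also identify restrictions under which the bound drops (Proposition 8). One of them covers the data schemas used in the reduction of [2], and for those the conjectured bound is correct.

*Combining languages.* The same construction settles containment of sticky in non-recursive OMQs (Theorem 9). We then show that containment of guarded in sticky OMQs is 3ExpTime-complete (Theorem 10). By the time hierarchy theorem, the 2ExpTime bound stated in [2, Section 6.2] cannot hold for unbounded arity. It remains valid for bounded arity.

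*Applications.* Equivalence and distribution over components are coNExpTime$^{\mathrm{NP}}$-complete for non-recursive OMQs (Section 6).

**Discussion on applicability.** The authors of [2] ask for a finer analysis of the non-recursive case, because their algorithm is double-exponential in the number of predicates. It suffices to bound the length of dependency chains: if this is fixed, containment is in $\Pi_2^P$ for any number of predicates. Fixing the data schema does not help once it has a predicate of arity at least two.

**Organization.** Section 2 fixes notation, and Section 3 gives a general upper bound. Section 4 treats non-recursive OMQs, Section 5 combinations of languages, and Section 6 the applications. Section 7 concludes. The remaining proofs are in the appendix.

## 2. Preliminaries

**Databases and conjunctive queries.** A *schema* is a finite set of predicates, possibly nullary. An *instance* is a set of atoms over constants and nulls, and a *database* is a finite instance without nulls. A *conjunctive query* (CQ) $q(\bar x)$ is an existentially quantified conjunction of atoms, which may mention constants. We write $|q|$ for its number of atoms, and $q(I)$ for the set of tuples of constants that satisfy it in $I$.

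**Tgds and the chase procedure.** A *tgd* has the form $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. Its *body* $\phi$ and *head* $\psi$ are conjunctions of atoms, and an empty body is written $\top$. The variables shared by body and head form the *frontier*. The tgd is *full* if $\bar z$ is empty.

A *chase step* $(\tau,g)$ on an instance $I$ consists of a tgd $\tau$ and an assignment $g$ that maps its body into $I$ and its existential variables to distinct fresh nulls. The step adds the image of the head to $I$. A *derivation* is a finite sequence of chase steps. We write $\mathit{chase}(D,\Sigma)$ for the result of exhaustively applying each tgd of $\Sigma$ once to each match of its body, starting from $D$.

**Ontology-mediated queries.** An OMQ $Q=(\mathbf S,\Sigma,q)$ consists of a schema, a finite set of tgds and a CQ. Its size is $\|Q\|$. For an $\mathbf S$-database $D$, the set $Q(D)$ consists of the tuples of constants that satisfy $q$ in every model of $D$ and $\Sigma$. For Boolean $q$ we write $D\models Q$.

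We use the following standard facts. The chase is a model of $D$ and $\Sigma$, and $Q(D)=q(\mathit{chase}(D,\Sigma))$. Equivalently, $\bar c\in Q(D)$ iff some derivation from $D$ yields an instance $J$ with $\bar c\in q(J)$. Answers are preserved by homomorphisms between databases that fix the constants of $Q$. In particular, OMQs are monotone.

**Ontology-mediated query languages.** We consider three classes of sets of tgds.

*Guardedness* ($\mathbb G$). Every nonempty body has an atom, its *guard*, that contains all its variables.

*Non-recursiveness* ($\mathbb{NR}$). The *predicate graph* has an edge from each body predicate of a tgd to each of its head predicates. This graph must be acyclic. The *depth* of $\Sigma$ is the length of its longest path.

*Stickiness* ($\mathbb S$) [9]. A body variable $x$ of a tgd $\tau$ is *marked*, inductively, in either of two cases:

1. Some head atom of $\tau$ does not contain $x$.
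2. There are a head atom $\alpha$ of $\tau$ containing $x$, and a body atom $\beta$ of some tgd with the same predicate, such that every variable of $\beta$ at a position where $\alpha$ has $x$ is marked.

A set is sticky if no marked variable occurs twice in a body. A tgd is *lossless* if every body variable occurs in every head atom. A set of constant-free lossless tgds has no marked variable, and is therefore sticky.

**Proposition 1** [8, 19]. *Deciding whether $\bar c\in Q(D)$ is 2ExpTime-complete for guarded OMQs and NExpTime-complete for non-recursive OMQs.*

The class NExpTime$^{\mathrm{NP}}$ is nondeterministic time $2^{\mathrm{poly}(n)}$ with an NP oracle, and coNExpTime$^{\mathrm{NP}}$ is the class of complements. Hardness refers to polynomial-time many-one reductions.

## 3. OMQ Containment: The Basics

For OMQs with the same data schema $\mathbf S$, we write $Q_1\subseteq Q_2$ if $Q_1(D)\subseteq Q_2(D)$ for every $\mathbf S$-database $D$. The problem $\mathsf{Cont}(\mathbb C_1,\mathbb C_2)$ asks whether $Q_1\subseteq Q_2$, where the ontology of $Q_i$ is in $\mathbb C_i$. We abbreviate $\mathsf{Cont}(\mathbb C,\mathbb C)$ to $\mathsf{Cont}(\mathbb C)$.

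### 3.1 Short Derivations

Let $Q=(\mathbf S,\Sigma,q)$. If $\Sigma$ is non-recursive of depth $d$, and $\ell\ge2$ bounds the number of atoms in a body, put
$$f(Q)=|q|\,\ell^{d},\qquad t(Q)=|q|\,\ell^{d+1}.$$
If $\Sigma$ is sticky, let $k$ be the number of terms of $q$ plus the number of constants of $\Sigma$. Let $v$ bound the number of variables in a tgd, let $\mathit{ar}(\mathbf S)$ be the maximum arity in $\mathbf S$, and put
$$f(Q)=|\mathbf S|\,(k+1)^{\mathit{ar}(\mathbf S)},\qquad t(Q)=|\Sigma|\,(k+1)^{v}.$$
Either definition may be used for a set in both classes. All these numbers are at most exponential in $\|Q\|$.

**Lemma 2.** *Let $Q$ be non-recursive or sticky, and let $\bar c\in Q(D)$. There are $D'\subseteq D$ with $|D'|\le f(Q)$, and a derivation from $D'$ with at most $t(Q)$ steps whose result $J$ satisfies $\bar c\in q(J)$.*

The bounds on $|D'|$ are those obtained by query rewriting in [2, 15]. The appendix gives a direct proof that also bounds the derivation.

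### 3.2 A General Upper Bound

**Proposition 3.** *For $\mathbb C_1,\mathbb C_2\in\{\mathbb{NR},\mathbb S\}$, the problem $\mathsf{Cont}(\mathbb C_1,\mathbb C_2)$ is in* coNExpTime$^{\mathrm{NP}}$.

*Proof.* Suppose $Q_1\not\subseteq Q_2$. By Lemma 2 and monotonicity, there are $D$ and $\bar c$ with $|D|\le f(Q_1)$ and $\bar c\in Q_1(D)\setminus Q_2(D)$. Guess them.

Given $Q$, $D$, $\bar c$ and a number $t$ in unary, it is in NP to decide whether some derivation with at most $t$ steps makes $\bar c$ an answer. By Lemma 2, two calls to this oracle, with $t(Q_1)$ and $t(Q_2)$, verify the guess. The whole procedure takes exponential time. ∎

### 3.3 Plan of Attack

- Section 4 constructs an RHS query that runs a computation on the words spelled by the database. It then constructs LHS queries that force a word to be spelled.
- Section 5.1 reuses the RHS query with a sticky LHS query.
- Section 5.2 simulates finite automata on exponentially long words once more, this time with lossless tgds.

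## 4. Non-Recursiveness

Our main result is the following.

**Theorem 4.** $\mathsf{Cont}(\mathbb{NR})$ *is* coNExpTime$^{\mathrm{NP}}$*-complete. The lower bound holds for Boolean single-atom CQs, constant-free tgds and predicates of arity at most two, under either of these further restrictions:*

*(a) the data schema is a single binary predicate, and the LHS tgds are full and guarded;*

*(b) the data schema, which is part of the input, has only unary predicates.*

*In both cases, all heads can be made single atoms if arity three is allowed.*

Membership is Proposition 3. We prove hardness in three steps.

### 4.1 A Problem on Words

An instance of $\mathsf{AllGood}$ consists of a number $n\ge1$ in unary, an alphabet $\Gamma\supseteq\{0,1,\#\}$, and a nondeterministic finite automaton $\mathfrak A$ over $\Gamma\times\Gamma$. Put $N=2^n$. For $u,u'\in\Gamma^N$, write $u\Rightarrow u'$ if $\mathfrak A$ accepts $(u_1,u'_1)\cdots(u_N,u'_N)$.

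A word $w\in\{0,1\}^N$ is *good* if it reaches the word $\#^N$ in exactly $N$ steps of $\Rightarrow$. The question is whether every $w\in\{0,1\}^N$ is good.

**Lemma 5.** $\mathsf{AllGood}$ *is* coNExpTime$^{\mathrm{NP}}$*-hard.*

*Proof.* Let the complement of $L$ be accepted by a nondeterministic exponential-time machine with a SAT oracle. A certificate for $x\notin L$ consists of an accepting run, its oracle answers, and a satisfying assignment for each positive answer. Pad certificates to bit strings of length $2^{r(|x|)}$, for a polynomial $r$.

A string $y$ fails to be a certificate iff it is malformed or some formula answered negatively is satisfiable. This is an NP property of $(x,y)$. Hence there is $B\in\mathrm{NP}$ such that
$$x\in L\iff (x,y)\in B\text{ for all }y\in\{0,1\}^{2^{r(|x|)}}.$$

From $x$, construct in polynomial time a nondeterministic one-tape machine $M_x$ that never moves left of its first cell. Its input is a bit string $w$ of length at least $2^{r(|x|)}$. It writes $x$ on a separate track, and uses a binary counter to mark off the prefix $y$ of $w$ of length $2^{r(|x|)}$. It then treats the rest of $w$ as blank and tests whether $(x,y)\in B$.

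The running time is exponential in $|x|$, with a bound independent of $w$. Choose $n\ge r(|x|)$, polynomial in $|x|$, so that all runs halt within $N-2$ steps. Then $x\in L$ iff $M_x$ accepts every $w\in\{0,1\}^N$.

Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a new letter $\#$. Configurations are words of $\Gamma^N$ with exactly one such pair. Let $\Rightarrow$ relate:

- each bit string to the initial configuration on it;
- each configuration to its successors;
- each accepting configuration, and the word $\#^N$, to $\#^N$.

Each of these relations is recognized by an automaton of size polynomial in $M_x$, and so is their union. A word $w$ is good iff $M_x$ accepts it. ∎

Fix an instance $(n,\Gamma,\mathfrak A)$ for the rest of the reduction.

### 4.2 Constructing the RHS Query

**Spelling words.** Let $\mathbf T=\{C_0,C_1,V_0,V_1\}$. The binary atom $C_b(v,v')$ says that $v'$ is a $b$-child of $v$, and the unary atom $V_b(v)$ says that $v$ carries the bit $b$. For an element $v$ of an instance $I$, define $W_i(v)\subseteq\{0,1\}^{2^i}$ by
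$$\begin{aligned}
W_0(v)&=\{b: V_b(v)\in I\},\\
W_i(v)&=\{w_0w_1:\ C_0(v,v_0),\,C_1(v,v_1)\in I,\ w_0\in W_{i-1}(v_0),\ w_1\in W_{i-1}(v_1)\}.
\end{aligned}$$
We say that $I$ *spells* the words in $\bigcup_v W_n(v)$. An instance may spell no word, or many.

Index the positions of $w\in\{0,1\}^N$ by the strings $\sigma\in\{0,1\}^n$ in lexicographic order. Let $T_w$ be the complete binary tree with the facts $C_b(\sigma,\sigma b)$ for $|\sigma|<n$, and $V_{w[\sigma]}(\sigma)$ for $|\sigma|=n$. It spells only $w$.

**The tgds.** We define a set $\Sigma_{\mathfrak A}$ in which all predicates outside $\mathbf T$ are new. We abbreviate the conjunction $\mathrm{Fst}_i(x,x_0),\mathrm{Snd}_i(x,x_1)$ by $\mathrm{Pair}_i(x,x_0,x_1)$. Below, $1\le i\le n$, $a\in\Gamma$ and $b\in\{0,1\}$, while $p,p',p''$ range over the states of $\mathfrak A$.

*Generate all words:*
$$\begin{aligned}
\top&\to\exists x\,\mathrm{Let}_a(x),\\
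\mathrm{Let}_a(x)&\to\mathrm{Word}_0(x),\\
\mathrm{Word}_{i-1}(x_0),\mathrm{Word}_{i-1}(x_1)&\to\exists x\,\mathrm{Pair}_i(x,x_0,x_1),\\
\mathrm{Pair}_i(x,x_0,x_1)&\to\mathrm{Word}_i(x).
\end{aligned}$$

*Run the automaton.* The first tgd is included for each transition $(p,(a,a'),p')$:
$$\begin{aligned}
\mathrm{Let}_a(x),\mathrm{Let}_{a'}(y)&\to\mathrm{Run}_0^{p,p'}(x,y),\\
\mathrm{Pair}_i(x,x_0,x_1),\mathrm{Pair}_i(y,y_0,y_1),\mathrm{Run}_{i-1}^{p,p'}(x_0,y_0),\mathrm{Run}_{i-1}^{p',p''}(x_1,y_1)&\to\mathrm{Run}_i^{p,p''}(x,y).
\end{aligned}$$

*Iterate $\Rightarrow$.* The first tgd is included for $p$ initial and $p'$ final:
$$\begin{aligned}
\mathrm{Run}_n^{p,p'}(x,y)&\to\mathrm{Reach}_0(x,y),\\
\mathrm{Reach}_{i-1}(x,y),\mathrm{Reach}_{i-1}(y,z)&\to\mathrm{Reach}_i(x,z).
\end{aligned}$$

*Recognize the target:*
$$\begin{aligned}
\mathrm{Let}_\#(x)&\to\mathrm{End}_0(x),\\
\mathrm{Pair}_i(x,x_0,x_1),\mathrm{End}_{i-1}(x_0),\mathrm{End}_{i-1}(x_1)&\to\mathrm{End}_i(x).
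\end{aligned}$$

*Read the input:*
$$\begin{aligned}
V_b(v),\mathrm{Let}_b(x)&\to\mathrm{Read}_0(v,x),\\
C_0(v,v_0),C_1(v,v_1),\mathrm{Pair}_i(x,x_0,x_1),\mathrm{Read}_{i-1}(v_0,x_0),\mathrm{Read}_{i-1}(v_1,x_1)&\to\mathrm{Read}_i(v,x).
\end{aligned}$$

*Accept:*
$$\mathrm{Read}_n(v,x),\mathrm{Reach}_n(x,y),\mathrm{End}_n(y)\to\mathrm{Goal}(v).$$

This set has polynomial size. It is constant-free and non-recursive, and has arity two. If $\mathrm{Pair}_i$ is read as a ternary predicate instead, every head is a single atom. The next proof applies to both readings.

**Lemma 6.** *Let $I$ be an instance that uses none of the new predicates. Then $\mathit{chase}(I,\Sigma_{\mathfrak A})$ contains a $\mathrm{Goal}$ atom iff $I$ spells a good word.*

*Proof.* A null created with $\mathrm{Let}_a$ has *level* $0$ and *value* $\mathit{val}(x)=a$. A null $x$ created with $\mathrm{Pair}_i(x,x_0,x_1)$ has level $i$ and value $\mathit{val}(x_0)\mathit{val}(x_1)$. No other tgd derives $\mathrm{Pair}_i$ atoms, so $x_0$ and $x_1$ are determined by $x$.

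The atom $\mathrm{Word}_i(x)$ holds exactly for the nulls of level $i$. By induction, their values are exactly the words of $\Gamma^{2^i}$.

Each of the following equivalences follows by induction on $i$, by splitting a word or a run into its two halves:

1. $\mathrm{Run}_i^{p,p'}(x,y)$ holds iff $x,y$ have level $i$ and $\mathfrak A$ has a run from $p$ to $p'$ on the pair of their values.
2. $\mathrm{End}_i(x)$ holds iff $x$ has level $i$ and its value consists of $\#$'s.
3. $\mathrm{Read}_i(v,x)$ holds iff $x$ has level $i$ and $\mathit{val}(x)\in W_i(v)$.

By item 1, $\mathrm{Reach}_0(x,y)$ holds iff $x,y$ have level $n$ and $\mathit{val}(x)\Rightarrow\mathit{val}(y)$. Every intermediate word is the value of some null. Hence $\mathrm{Reach}_i(x,y)$ holds iff $x,y$ have level $n$ and $\mathit{val}(x)$ reaches $\mathit{val}(y)$ in exactly $2^i$ steps.

Thus $\mathrm{Goal}(v)$ holds iff $W_n(v)$ contains a good word. ∎

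**Decoders.** Let $\mathbf S$ be disjoint from $\mathbf T$. A *decoder* is a non-recursive set $\Phi$ of tgds that uses none of the new predicates of $\Sigma_{\mathfrak A}$. A Boolean OMQ $Q_1$ over $\mathbf S$ *enumerates words through* $\Phi$ if:

- **(E1)** whenever $D\models Q_1$, the instance $\mathit{chase}(D,\Phi)$ spells at least one word;
- **(E2)** for every $w\in\{0,1\}^N$, there is $D_w\models Q_1$ such that $\mathit{chase}(D_w,\Phi)$ spells only $w$.

Put $Q_2^\Phi=(\mathbf S,\ \Phi\cup\Sigma_{\mathfrak A},\ \exists x\,\mathrm{Goal}(x))$. This OMQ is non-recursive, because no head predicate of $\Sigma_{\mathfrak A}$ occurs in $\Phi$.

**Lemma 7.** *If $Q_1$ enumerates words through $\Phi$, then $Q_1\subseteq Q_2^\Phi$ iff every word of $\{0,1\}^N$ is good.*

*Proof.* We may chase first with $\Phi$ and then with $\Sigma_{\mathfrak A}$. By Lemma 6, $D\models Q_2^\Phi$ iff $\mathit{chase}(D,\Phi)$ spells a good word. If all words are good, (E1) gives containment. If $w$ is not good, the database $D_w$ of (E2) is a counterexample. ∎

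### 4.3 Constructing the LHS Query

It remains to construct $Q_1$ and $\Phi$ in polynomial time. Let $\Sigma_{\mathrm{tree}}$ consist of the following tgds, for $b\in\{0,1\}$ and $1\le i\le n$:
$$\begin{aligned}
V_b(v)&\to\mathrm{Tree}_0(v),\\
C_0(v,v_0),\mathrm{Tree}_{i-1}(v_0),C_1(v,v_1),\mathrm{Tree}_{i-1}(v_1)&\to\mathrm{Tree}_i(v).
\end{aligned}$$
They derive $\mathrm{Tree}_i(v)$ iff $W_i(v)\neq\emptyset$. We take
$$Q_1=(\mathbf S,\ \Phi\cup\Sigma_{\mathrm{tree}},\ \exists x\,\mathrm{Tree}_n(x)).$$
Then (E1) holds. For (E2), it suffices to find $D_w$ such that the $\mathbf T$-atoms of $\mathit{chase}(D_w,\Phi)$ form a copy of $T_w$.

**Case (a): a single binary predicate.** Let $\mathbf S=\{E\}$. We encode $\mathbf T$ by oriented paths, a standard device in constraint satisfaction [14].

For $1\le j\le6$, let $Z_j(x,y)$ be the CQ describing a path from $x$ to $y$ with $j+1$ forward edges, then one backward edge, then $8-j$ forward edges. It has ten edges. Give $x$ height $0$, and let each edge raise the height by one in its own direction. Then $y$ has height $8$, and the inner vertices have heights in $\{1,\dots,7\}$. The decoder is
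$$\begin{aligned}
Z_1(x,u),Z_2(y,u)&\to C_0(x,y), &\qquad Z_5(x,u)&\to V_0(x),\\
Z_3(x,u),Z_4(y,u)&\to C_1(x,y), & Z_6(x,u)&\to V_1(x),
\end{aligned}$$
where different paths have disjoint inner variables.

Obtain $D_w$ from $T_w$ by replacing each fact with a copy of the corresponding body, using new constants for $u$ and the inner variables. The heights are consistent throughout $D_w$. The nodes of $T_w$ are exactly the elements of height $0$, and the copies of $u$ are exactly those of height $8$.

Consider a homomorphism from $Z_j$ to $D_w$. It preserves differences of heights, so it preserves heights. The inner vertices are connected and avoid heights $0$ and $8$. They therefore map into the interior of a single copy of some $Z_k$, and the endpoints map to the endpoints of that copy. The only walk with ten edges between those endpoints within the copy is the path itself. Comparing the positions of the backward edges gives $j=k$.

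Each copy of $u$ belongs to a single fact of $T_w$. Hence $\Phi$ derives exactly the facts of $T_w$, and (E2) holds.

To make $Q_1$ guarded, substitute the bodies of $\Phi$ for the $\mathbf T$-atoms in $\Sigma_{\mathrm{tree}}$. Each resulting body is an oriented path, possibly with unary atoms on it, and each head is unary. Traverse the path from its ends towards the head variable, introducing a new unary predicate at every edge. This gives an equivalent non-recursive OMQ whose tgds have the forms
$$E(x,y)\to A(x),\qquad E(x,y),A(y)\to A'(x),\qquad E(y,x),A(y)\to A'(x),\qquad A(x),A'(x)\to A''(x).$$
All of them are full and guarded.

**Case (b): unary predicates.** Let $\mathbf S=\{U_0,U_1\}\cup\{B_k^b:1\le k\le n,\ b\in\{0,1\}\}$. An element carries a position in the predicates $B_k^b$, and a bit in $U_0$ or $U_1$. The decoder creates the tree and copies the bits to its leaves. For $1\le k\le n$ and $b\in\{0,1\}$, it contains:
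$$\begin{aligned}
\top&\to\exists v\,\mathrm{Node}_0(v), & \mathrm{Node}_0(v),U_b(e)&\to\mathrm{Fit}_0(v,e),\\
\mathrm{Node}_{k-1}(v)&\to\exists v'\,\mathrm{Ch}_k^b(v,v'), &\quad \mathrm{Fit}_{k-1}(v,e),\mathrm{Ch}_k^b(v,v'),B_k^b(e)&\to\mathrm{Fit}_k(v',e),\\
\mathrm{Ch}_k^b(v,v')&\to\mathrm{Node}_k(v'), & \mathrm{Fit}_n(v,e),U_b(e)&\to V_b(v),\\
\mathrm{Ch}_k^b(v,v')&\to C_b(v,v').
\end{aligned}$$

For each $\sigma\in\{0,1\}^n$, let $D_w$ contain $U_{w[\sigma]}(e_\sigma)$ and $B_k^{\sigma_k}(e_\sigma)$ for all $k$. The chase creates one null $v_\rho$ for each bit string $\rho$ of length at most $n$. By induction, $\mathrm{Fit}_k(v_\rho,e_\sigma)$ holds iff $\rho$ is the prefix of $\sigma$ of length $k$. So the $\mathbf T$-atoms form a copy of $T_w$, and (E2) holds.

Both decoders are constant-free, have arity two, and have single-atom heads. Theorem 4 now follows from Lemmas 5 and 7. ∎

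### 4.4 Limits of the Lower Bound

The reduction uses pairing, a sufficiently rich data schema, and unbounded depth. Removing any of them lowers the upper bound.

**Proposition 8.** *The problem $\mathsf{Cont}(\mathbb{NR})$ is:*

1. coNExpTime-*complete if every non-full tgd of the RHS query has at most one frontier variable;*
2. $\mathrm P^{\mathrm{NEXP}}$-*complete if the data schema consists of any number of nullary predicates and at most a fixed number of unary ones;*
3. *in $\Pi_2^P$ if the depth of both ontologies is bounded by a constant.*

The proof is in the appendix. A non-full tgd whose head is a single atom of arity at most two has at most one frontier variable. So arity two and single-atom heads cannot be required together in Theorem 4, unless coNExpTime$^{\mathrm{NP}}$ equals coNExpTime.

We also obtain a split for every fixed data schema $\mathbf S$. If all predicates of $\mathbf S$ have arity at most one, the problem is in $\mathrm P^{\mathrm{NEXP}}$. Otherwise it is coNExpTime$^{\mathrm{NP}}$-complete: take $R\in\mathbf S$ of arity at least two, and use $R(x,y,\dots,y)$ for $E(x,y)$ in case (a).

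## 5. Combining Languages

The constructions of this section use wide predicates. We write $\bar x_k$ for $x_1,\dots,x_k$, and
$$R[\bar y]\quad\text{for}\quad R(\bar y,z,o).$$
The two extra variables $z$ and $o$ play the roles of zero and one, so no constants are needed. In facts, brackets mean that the last two arguments are $0,1$.

### 5.1 The LHS Query is Sticky

**Theorem 9.** *For unbounded arity, $\mathsf{Cont}(\mathbb S,\mathbb{NR})$ is* coNExpTime$^{\mathrm{NP}}$*-complete. The lower bound holds for constant-free tgds, even if the LHS ontology is also full, guarded and non-recursive.*

*Proof.* Membership is Proposition 3. For hardness we use Lemma 7 with $\mathbf S=\{\mathrm{Bit}_0,\mathrm{Bit}_1\}$, both of arity $n+2$. The OMQ $Q_1$ has the CQ $\exists z\exists o\,\mathrm{All}_0(z,o)$ and, for $b\in\{0,1\}$ and $0\le k<n$, the tgds
$$\mathrm{Bit}_b[\bar x_n]\to\mathrm{All}_n[\bar x_n],\qquad \mathrm{All}_{k+1}[\bar x_k,z],\mathrm{All}_{k+1}[\bar x_k,o]\to\mathrm{All}_k[\bar x_k].$$
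These are lossless, full, guarded and non-recursive. The decoder follows the same recursion and creates a tree from the leaves upwards:
$$\begin{aligned}
\mathrm{Bit}_b[\bar x_n]&\to\exists v\,\big(V_b(v),\mathrm{Node}_n[v,\bar x_n]\big),\\
\mathrm{Node}_{k+1}[v_0,\bar x_k,z],\mathrm{Node}_{k+1}[v_1,\bar x_k,o]&\to\exists v\,\big(C_0(v,v_0),C_1(v,v_1),\mathrm{Node}_k[v,\bar x_k]\big).
\end{aligned}$$

By downward induction on $k$, whenever $\mathrm{All}_k(\bar e)$ is derived, the decoder derives $\mathrm{Node}_k(v,\bar e)$ for some $v$ with $W_{n-k}(v)\ne\emptyset$. This gives (E1).

For (E2), take $D_w=\{\mathrm{Bit}_{w[\sigma]}[\sigma]:\sigma\in\{0,1\}^n\}$. It satisfies $Q_1$. The decoder creates exactly one null for each bit string of length at most $n$, and the resulting $\mathbf T$-atoms form a copy of $T_w$. ∎

### 5.2 The LHS Query is Guarded

**Theorem 10.** $\mathsf{Cont}(\mathbb G,\mathbb S)$ *is* 3ExpTime-*complete for unbounded arity. The lower bound holds even if all tgds are full and constant-free, and the RHS ontology is also non-recursive. The problem is in* 2ExpTime *if the arity of all predicates is bounded by a constant.*

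The procedure in [2, Section 6.2], which is claimed to run in 2ExpTime for all arities, rewrites the RHS query into a union of CQs. It then tests containment in each disjunct separately. Containment in a union cannot be tested this way: the query $\exists x\,A(x)\lor\exists x\,B(x)$ is contained in itself, but in neither disjunct. The 2ExpTime lower bound of [2] for bounded arity does not depend on this step.

**Upper bounds.** All disjuncts have to be handled together. Barceló, Dalmau, Feier, Lutz and Pieris [3] explain how to do this with the automata of [2]. We give a direct proof in the appendix, which also covers constants and free variables.

**Lower bound.** We follow the scheme that Chaudhuri and Vardi [11] used for containment of Datalog in non-recursive Datalog; see also [7]. The LHS query generates candidate computations whose cells have exponentially long addresses, and the RHS query detects errors. The point to establish is that such addresses can be compared under stickiness. We store bit positions as tuples over $\{z,o\}$, as in the tiling reduction of [2], which adapts [4]. Then an automaton can run on two addresses without any tgd discarding a variable.

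*The machine.* The class 3ExpTime equals alternating double-exponential space [10]. Given an input $x$ for a language in this class, we can compute in polynomial time a number $n\geq1$ in unary and an alternating machine $M$ with the following properties.

- $M$ accepts the blank tape iff $x$ is in the language.
- The tape has cells $0,\dots,H-1$, where $H=2^{2^n}$. The head starts on cell $1$ in state $s_0$, and never visits cells $0$ and $H-1$.
- Each state is accepting, existential or universal. Each non-accepting configuration has a $0$-successor and a $1$-successor. Acceptance means that a finite accepting computation tree exists.

Let $\Delta$ consist of the tape symbols, including the blank $\sqcup$, and the pairs of a state and a tape symbol. Configurations are words of $\Delta^H$. For $d\in\{0,1\}$, a table $\delta_d:\Delta^3\to\Delta$ gives each inner symbol of the $d$-successor from the three symbols around that position.

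*Candidates.* A *candidate* is a finite rooted tree in which every node $u$ has a state $s(u)$.

- A node with an accepting state is a leaf.
- A node with an existential state has one child, along an edge labeled $0$ or $1$.
- A node with a universal state has two children, along edges labeled $0$ and $1$.

Every node also has its own nonempty list of *cells*. Each cell has a label in $\Delta$ and an *address* in $\{0,1\}^{2^n}$, read as a binary number with the most significant bit first.

The database $D_{\mathcal C}$ of a candidate $\mathcal C$ has the following facts, whose predicates form the data schema:

- $\mathrm{Root}[u]$, $\mathrm{St}_{s(u)}[u]$ and $\mathrm{Move}_d[u,u']$ describe the root, the states and the edges.
- $\mathrm{First}[u,c]$, $\mathrm{Last}[u,c]$ and $\mathrm{Next}[u,c,c']$ describe the list of $u$.
- $\mathrm{Lab}_a[u,c]$ says that the cell $c$ of $u$ has label $a$.
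- $\mathrm{Bit}_b[c,\sigma]$ says that the address of $c$ has bit $b$ at position $\sigma\in\{0,1\}^n$.

*The LHS query.* The OMQ $Q_1$ has the CQ $\exists u\exists z\exists o\,(\mathrm{Root}[u]\wedge\mathrm{Win}[u])$. Its tgds are the following, for $b,d\in\{0,1\}$, $0\le k<n$, $a\in\Delta$ and states $s$:
$$\begin{aligned}
\mathrm{Bit}_b[c,\bar x_n]&\to\mathrm{Adr}_n[c,\bar x_n],\\
\mathrm{Adr}_{k+1}[c,\bar x_k,z],\mathrm{Adr}_{k+1}[c,\bar x_k,o]&\to\mathrm{Adr}_k[c,\bar x_k],\\
\mathrm{Last}[u,c],\mathrm{Lab}_a[u,c],\mathrm{Adr}_0[c]&\to\mathrm{List}[u,c],\\
\mathrm{Next}[u,c,c'],\mathrm{Lab}_a[u,c],\mathrm{Adr}_0[c],\mathrm{List}[u,c']&\to\mathrm{List}[u,c],\\
\mathrm{First}[u,c],\mathrm{List}[u,c],\mathrm{St}_s[u]&\to\mathrm{Conf}_s[u],\\
\mathrm{Move}_d[u,u'],\mathrm{Win}[u']&\to\mathrm{Go}_d[u],\\
\mathrm{Conf}_s[u]&\to\mathrm{Win}[u]\qquad(s\text{ accepting}),\\
\mathrm{Conf}_s[u],\mathrm{Go}_d[u]&\to\mathrm{Win}[u]\qquad(s\text{ existential}),\\
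\mathrm{Conf}_s[u],\mathrm{Go}_0[u],\mathrm{Go}_1[u]&\to\mathrm{Win}[u]\qquad(s\text{ universal}).
\end{aligned}$$
The first atom of each body is a guard.

**Lemma 11.** *Every $D_{\mathcal C}$ satisfies $Q_1$. If $D\models Q_1$, then some $D_{\mathcal C}$ maps homomorphically to $D$, where the homomorphism need not fix constants.*

*Proof.* The first claim follows by induction over addresses, lists and the tree.

For the second, take a proof tree for a match of the CQ. All its atoms end with the same two elements $e_0,e_1$. Create a node for each occurrence of a $\mathrm{Win}$ atom, and a cell for each occurrence of a $\mathrm{List}$ atom. The tgds applied at these occurrences determine the states, edges, lists and labels of a candidate.

For a cell created from $\mathrm{List}(u,c,e_0,e_1)$, the subproof of its $\mathrm{Adr}_0$ atom has exactly one leaf for each $\sigma\in\{0,1\}^n$, of the form
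$$\mathrm{Bit}_{b_\sigma}(c,e_{\sigma_1},\dots,e_{\sigma_n},e_0,e_1).$$
Give this cell the address $(b_\sigma)_\sigma$. Map each node and cell to the element it came from, and map $0,1$ to $e_0,e_1$. This is the required homomorphism. ∎

*The RHS query.* Consider the following relations on pairs $(X,Y)$ of bit strings of equal length:

| Name | Eq | NSucc | NZero | NMax | One | NOne |
|---|---|---|---|---|---|---|
| Condition | $X=Y$ | $Y\ne X+1$ | $X\ne0$ | $X\notin1^*$ | $X=1$ | $X\ne1$ |

Arithmetic is over the integers, without wrap-around. Each relation $R$ is recognized by a fixed finite automaton over $\{0,1\}\times\{0,1\}$. For each of the six automata, include the tgds
$$\begin{aligned}
\mathrm{Bit}_b[c,\bar x_n],\mathrm{Bit}_{b'}[c',\bar x_n]&\to R_n^{p,p'}[c,c',\bar x_n],\\
R_{k+1}^{p,p'}[c,c',\bar x_k,z],\ R_{k+1}^{p',p''}[c,c',\bar x_k,o]&\to R_k^{p,p''}[c,c',\bar x_k],\\
R_0^{p,p'}[c,c']&\to R[c,c'].
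\end{aligned}$$
The first is included for each transition $(p,(b,b'),p')$, the second for all states and $0\le k<n$, and the third for $p$ initial and $p'$ final. They are lossless: the second consumes occurrences of $z$ and $o$, but both variables remain in the last two positions of its head.

Over $D_{\mathcal C}$, downward induction on $k$ shows that $R_k^{p,p'}[c,c',\rho]$ is derived iff the automaton has a run from $p$ to $p'$ on the two address blocks whose positions begin with $\rho$. Hence $R[c,c']$ is derived iff the addresses of $c$ and $c'$ are related by $R$.

The *errors* are the following conjunctions:

1. $\mathrm{First}[u,c],\mathrm{NZero}[c,c]$.
2. $\mathrm{Last}[u,c],\mathrm{NMax}[c,c]$.
3. $\mathrm{Next}[u,c,c'],\mathrm{NSucc}[c,c']$.
4. $\mathrm{First}[u,c],\mathrm{Lab}_a[u,c]$, and likewise with $\mathrm{Last}$, for $a\ne\sqcup$.
5. $\mathrm{Root}[u],\mathrm{Lab}_a[u,c],\mathrm{One}[c,c]$, for $a\ne(s_0,\sqcup)$.
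6. $\mathrm{Root}[u],\mathrm{Lab}_a[u,c],\mathrm{NOne}[c,c]$, for $a\ne\sqcup$.
7. $\mathrm{St}_s[u],\mathrm{Lab}_{(s',\gamma)}[u,c]$, for $s'\ne s$ and tape symbols $\gamma$.
8. For $a\ne\delta_d(a_1,a_2,a_3)$, the conjunction
$$\begin{gathered}
\mathrm{Move}_d[u,u'],\ \mathrm{Next}[u,c_1,c_2],\ \mathrm{Next}[u,c_2,c_3],\\
\mathrm{Lab}_{a_1}[u,c_1],\ \mathrm{Lab}_{a_2}[u,c_2],\ \mathrm{Lab}_{a_3}[u,c_3],\ \mathrm{Lab}_a[u',c'],\ \mathrm{Eq}[c_2,c'].
\end{gathered}$$

Each error $\phi$ has at most eight variables, counting $z$ and $o$. Add the tgd $\phi\to\mathrm{Err}(\bar y)$, where $\bar y$ lists all of them, with repetitions to reach length eight. The CQ of $Q_2$ is $\exists y_1\cdots\exists y_8\,\mathrm{Err}(y_1,\dots,y_8)$.

The ontology of $Q_2$ is constant-free and lossless, hence sticky. It is also full and non-recursive. Both OMQs are constructed in polynomial time.

**Lemma 12.** *$M$ accepts iff $D_{\mathcal C}\not\models Q_2$ for some candidate $\mathcal C$.*

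*Proof.* An accepting computation tree, with the cells of each configuration numbered in order, is a candidate without errors.

Conversely, let $\mathcal C$ have no errors. By 1–3, each list has the addresses $0,1,\dots,H-1$ in this order, so it defines a word of $\Delta^H$. By 5 and 6, the word of the root is the initial configuration.

Suppose that the word of $u$ is a reachable configuration. By 7, its state is $s(u)$. By 4 and 8, the word of a $d$-child of $u$ is its $d$-successor. By induction, $\mathcal C$ is a finite accepting computation tree. ∎

Since $Q_2$ is constant-free, it is preserved under all homomorphisms. By Lemma 11, $Q_1\subseteq Q_2$ iff every $D_{\mathcal C}$ satisfies $Q_2$. By Lemma 12, this holds iff $M$ does not accept. As 3ExpTime is closed under complement, the lower bound of Theorem 10 follows. ∎

## 6. Applications

Throughout this section, $Q_1$ and $Q_2$ are the OMQs built for Theorem 4(a), renamed so that they share only the predicate $E$. Let $\Sigma$ be the union of their ontologies. It is non-recursive, and the two parts do not interact because $E$ occurs in no head.

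### 6.1 Equivalence

**Theorem 13.** *Equivalence of non-recursive OMQs is* coNExpTime$^{\mathrm{NP}}$*-complete, even if both have the same ontology and the arity is at most two.*

*Proof.* For membership, guess which of the two containments fails and proceed as in Proposition 3. For hardness, $Q_1\subseteq Q_2$ iff the CQs $\exists x\,\mathrm{Tree}_n(x)$ and $\exists x\exists y\,(\mathrm{Tree}_n(x)\wedge\mathrm{Goal}(y))$ give equivalent OMQs with ontology $\Sigma$ and data schema $\{E\}$. ∎

### 6.2 Distribution Over Components

Consider data schemas without nullary predicates. The *components* of a database are its maximal connected subsets, where two facts are adjacent if they share a constant. An OMQ $Q$ *distributes over components* if, for every $D$, the set $Q(D)$ is the union of the sets $Q(D')$ over the components $D'$ of $D$. The complexity of this property was determined for linear and sticky OMQs in [5], and for guarded OMQs in [2].

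**Theorem 14.** *Deciding whether a non-recursive OMQ distributes over components is* coNExpTime$^{\mathrm{NP}}$*-complete, even for arity at most two.*

*Proof.* By monotonicity, distribution fails iff some $\bar c\in Q(D)$ is an answer on no component of $D$. We may replace $D$ by the subset given by Lemma 2, since each component of that subset lies in a component of $D$. Guess this subset and $\bar c$, and verify them with the oracle of Proposition 3.

For hardness, add a new unary data predicate $A$. Let $Q$ have the CQ $\exists x\,\mathrm{Ans}(x)$, and the ontology $\Sigma$ extended with
$$\mathrm{Tree}_n(x),\mathrm{Goal}(y)\to\mathrm{Ans}(x),\qquad \mathrm{Tree}_n(x),A(y)\to\mathrm{Ans}(x).$$

If $Q_1\subseteq Q_2$, then $Q$ holds exactly when $Q_1$ does. The tgds of $Q_1$ are full, with nonempty connected bodies and unary heads. So each atom that they derive follows from one component, and $Q$ distributes.

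Otherwise, take $D$ with $D\models Q_1$ and $D\not\models Q_2$, and a new constant $c$. Then $D\cup\{A(c)\}$ satisfies $Q$, but none of its components does. ∎

## 7. Conclusions

Containment of non-recursive OMQs is coNExpTime$^{\mathrm{NP}}$-complete, already for arity two. For unbounded arity, the same holds for containment of sticky in non-recursive OMQs, while containment of guarded in sticky OMQs is 3ExpTime-complete. This closes both gaps left in [2] and corrects one of its bounds. In particular, the conjectured $\mathrm P^{\mathrm{NEXP}}$ upper bound would imply that NExpTime$^{\mathrm{NP}}$ is closed under complement.

Our RHS queries use unguarded joins heavily. A natural next step is to classify non-recursive containment by the shape of the tgd bodies.

## Appendix

### Proofs of Section 3

#### Proof of Lemma 2

Fix a derivation from $D$ and a match $h$ of $q$ in its result that yields $\bar c$. The *origin* of an atom outside $D$ is the first step that produces it. The *relevant* steps form the least set that contains the origins of the atoms of $h(q)$ and, with each step, the origins of its body atoms.

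**Non-recursive sets.** The *rank* of a predicate is the length of the longest path ending in it in the predicate graph. The body predicates of a step have smaller rank than its head predicates. By induction, an atom whose predicate has rank $r$ depends, through origins, on at most $\ell^r$ facts of $D$ and at most $1+\ell+\dots+\ell^r\le\ell^{r+1}$ steps.

So there are at most $t(Q)$ relevant steps, and together with $h(q)$ they use at most $f(Q)$ facts of $D$. In their original order, they form the required derivation.

**Sticky sets.** Let $K$ consist of the terms of $h(q)$ and the constants of $\Sigma$, so $|K|\le k$.

*Claim. If $(\tau,g)$ is relevant and $x$ is an unmarked body variable of $\tau$, then $g(x)\in K$.*

We use backward induction along the derivation. By relevance, $\tau$ has a head atom $\alpha$ such that either $g(\alpha)\in h(q)$, or $g(\alpha)=g'(\beta)$ for a body atom $\beta$ of a later relevant step $(\tau',g')$. Since $x$ is unmarked, it occurs in $\alpha$. This settles the first case. In the second case, $\beta$ has an unmarked variable $x'$ at some position where $\alpha$ has $x$. Then $g(x)=g'(x')\in K$, which proves the claim.

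Let $\pi$ fix $K$ and send every other term to a new symbol $*$. The *type* of a step $(\tau,g)$ is $(\tau,\pi\circ g)$, so there are at most $t(Q)$ types. An atom $\alpha'$ *approximates* $\alpha$ if it has the same predicate and agrees with $\alpha$ wherever $\alpha$ has a term of $K$.

Let $D'$ contain one fact of $D$ for each $\pi$-image of a fact. Then $|D'|\le f(Q)$. We build a derivation from $D'$ by processing the relevant steps in order. We maintain that every fact of $D$, and every head atom of a processed step, has an approximation in the current instance. Let $(\tau,g)$ be the next step.

- If its type has occurred before, skip it. The approximations of the head atoms of the earlier step also approximate its head atoms.
- Otherwise, choose an approximation of each of its body atoms. By stickiness and the claim, every variable that occurs twice in the body has its value in $K$. The constants of $\tau$ also lie in $K$. So the approximations combine into a match of the body that agrees with $g$ on all variables with values in $K$. Apply $\tau$ to this match, using the same nulls as $g$. These are still fresh, because only nulls of earlier steps have been used. The new atoms approximate the original head atoms.

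We perform at most one step per type. All terms of $h(q)$ lie in $K$, so each atom of $h(q)$ is its own only approximation. Hence the final instance contains $h(q)$. ∎

### Proofs of Section 4

#### Proof of Proposition 8

**Item 1.** Guess $D$ with $|D|\le f(Q_1)$, a tuple $\bar c$, and a derivation showing $\bar c\in Q_1(D)$. It remains to evaluate $Q_2$ on $D$ in deterministic time exponential in $\|Q_1\|+\|Q_2\|$.

We use the Skolem chase, which yields the same answers [20]. It replaces each existential variable $z$ of a tgd $\tau$ by a function symbol $F_{\tau,z}$ applied to the frontier values. By assumption, these symbols have arity at most one.

An atom in which $F_{\tau,z}$ occurs has a predicate reachable from a head predicate of $\tau$. By acyclicity, it never matches a body atom of $\tau$. Hence no symbol occurs twice in a term. With $s$ function symbols and $e$ constants, there are at most $(e+1)(s+1)^s$ terms, which is exponential in the input. Each tgd and the CQ have polynomially many variables. So we can compute the Skolem chase and evaluate the CQ in exponential time.

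For hardness, [2, Section 3.1] reduces evaluation of non-recursive OMQs to non-containment in an OMQ with an empty ontology. Now apply Proposition 1.

**Item 2.** Let $\bar c\in Q_1(D)\setminus Q_2(D)$, and let $K$ consist of $\bar c$ and the constants of the two OMQs. Among the elements outside $K$, keep one for each set of unary predicates that is realized. The resulting subset $D'$ has polynomial size, and $D$ maps to $D'$ by a homomorphism fixing $K$. Thus $\bar c\in Q_1(D')\setminus Q_2(D')$.

By Proposition 1, non-containment is in $\mathrm{NP}^{\mathrm{NEXP}}$, which equals $\mathrm P^{\mathrm{NEXP}}$ [17]. The $\mathrm P^{\mathrm{NEXP}}$-hardness proof in the appendix of [2] uses only nullary data predicates, and so gives the lower bound.

**Item 3.** For fixed depth, $f$ and $t$ are polynomial. The procedure of Proposition 3 then runs in nondeterministic polynomial time with an NP oracle. ∎

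### Proofs of Section 5

#### Proof of the upper bounds in Theorem 10

We replace the guarded ontology by its Datalog consequences, as in [1, 16], and analyze their unfoldings, as in [11].

Let $Q_1=(\mathbf S,\Sigma_1,q_1)$ be guarded, with $|q_1|\ge1$, and let $Q_2$ be sticky. Up to renaming, an answer tuple of length $j$ uses only the constants of the two OMQs and $j$ further ones. We try these exponentially many tuples in turn and substitute them into the CQs. So we may assume that both OMQs are Boolean.

Let $K$ be the set of their constants, and let $\omega\geq1$ bound the arities in $Q_1$. Let $P$ consist of $K$ and $\omega|q_1|$ further constants. Let $\mathcal A$ be the set of all atoms over $P$ and the predicates of $Q_1$, including those of $\mathbf S$. Put
$$m=\max\{|\mathcal A|,\ f(Q_2),\ \|Q_1\|+\|Q_2\|\}.$$
This number is at most exponential in the input, and polynomial for bounded arity. It suffices to decide containment in time $2^{2^{\mathrm{poly}(m)}}$.

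**Local rules and expansions.** Let $\mathit{goal}$ be a new nullary atom that stands for $q_1$. A *local rule* is a pair $(B,\alpha)$ with $B\subseteq\mathcal A$ and $\alpha\in\mathcal A\cup\{\mathit{goal}\}$ such that $B$ and $\Sigma_1$ entail $\alpha$. By Proposition 1, all local rules can be computed within the time bound. They are closed under permutations of $P$ that fix $K$. Write $K_\alpha$ for $K$ together with the constants of $\alpha$.

The *expansions* of an atom are $\mathbf S$-databases, defined inductively:

- If $\alpha\in\mathcal A$ is an $\mathbf S$-atom, then $\{\alpha\}$ is an expansion of $\alpha$.
- Let $(\{\beta_1,\dots,\beta_r\},\alpha)$ be a local rule, and let $X_i$ be an expansion of $\beta_i$. Obtain $X_i'$ by renaming the constants of $X_i$ outside $K_{\beta_i}$ to new constants outside $P$, disjointly for different $i$. Then $X'_1\cup\dots\cup X'_r$ is an expansion of $\alpha$.

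By induction, each expansion of $\alpha$ entails $\alpha$ under $\Sigma_1$. In particular, the expansions of $\mathit{goal}$ satisfy $Q_1$.

**Lemma 15.** *If $D\models Q_1$, then some expansion of $\mathit{goal}$ maps to $D$ by a homomorphism fixing $K$.*

*Proof.* A *placement* is an injective map from $P$ to constants that fixes $K$. Let $D^*$ be the least superset of $D$ such that $\rho(B)\subseteq D^*$ implies $\rho(\alpha)\in D^*$, for all local rules $(B,\alpha)$ and placements $\rho$.

We first show that if $\rho(\alpha)\in D^*$, then some expansion of $\alpha$ maps to $D$ by a homomorphism that agrees with $\rho$ on $K_\alpha$. We use induction on the construction of $D^*$. For facts of $D$, take $\{\alpha\}$. Otherwise, after permuting $P$, the fact was added by a rule $(B,\alpha)$ and a placement $\rho'$ that agrees with $\rho$ on $K_\alpha$. The induction hypothesis gives expansions and homomorphisms for the atoms of $B$. After the renaming, these expansions overlap only in constants of $P$, where all the homomorphisms agree with $\rho'$. So they combine.

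It remains to show that $\mathit{goal}\in D^*$. For each set $Y$ of at most $\omega|q_1|$ constants of $D$, let $D^*_Y$ consist of the atoms of $D^*$ over $Y\cup K$, other than $\mathit{goal}$. For $|Y|\le\omega$, let $I_Y=\mathit{chase}(D^*_Y,\Sigma_1)$, using disjoint nulls for different $Y$. Every null-free atom of $I_Y$ belongs to $D^*_Y$, because it follows by a local rule.

Let $I$ be the union of the instances $I_Y$. It contains $D$, and we claim that it satisfies $\Sigma_1$. Tgds with an empty body are satisfied in $I_\emptyset$. For any other tgd, consider a match of its body, and let the image of the guard lie in $I_Y$. Each body atom is then mapped to an atom over $Y\cup K$ and the nulls of $I_Y$.

- If this atom contains a null, it lies in $I_Y$, because the nulls are disjoint.
- Otherwise it lies in $D^*$, hence in $D^*_Y\subseteq I_Y$.

The whole match is therefore in $I_Y$, where the head is satisfied.

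Consequently $q_1$ holds in $I$, and so in a union of at most $|q_1|$ instances $I_Y$. Let $Y'$ be the union of the corresponding sets $Y$. This union of instances maps into every model of $D^*_{Y'}$ and $\Sigma_1$ by a homomorphism fixing constants. Hence $D^*_{Y'}$ and $\Sigma_1$ entail $q_1$. Since $|Y'|\le\omega|q_1|$, a local rule puts $\mathit{goal}$ into $D^*$. ∎

Thus $Q_1\subseteq Q_2$ iff every expansion of $\mathit{goal}$ satisfies $Q_2$.

**Types.** Fix $m\omega$ variables. The *type* of an expansion $X$ of $\alpha$ is the set of Boolean CQs over $\mathbf S$ that hold in $X$, have at most $m$ atoms, and use only these variables and constants from $K_\alpha$. We include the empty CQ. There are $2^{\mathrm{poly}(m)}$ such CQs, and hence $2^{2^{\mathrm{poly}(m)}}$ types.

The type of $X'_1\cup\dots\cup X'_r$ is determined by the local rule and the types of the $X_i$. Indeed, a CQ $p$ of the above form holds in the union iff we can do the following:

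- replace some variables of $p$ by constants of $P$;
- partition the resulting atoms into $p_1,\dots,p_r$, so that no two parts share a variable and each $p_i$ belongs to the type of $X_i$.

For necessity, take a match of $p$. Substitute the variables that it maps into $P$, and assign each atom to some $X_i'$ containing its image. Each remaining variable is mapped to a constant private to one $X_i'$, and the constants of $P$ in $X_i'$ lie in $K_{\beta_i}$. For sufficiency, the matches of the $p_i$ survive the renaming and can be combined, because they share no variable.

We can therefore compute all pairs of an atom and the type of one of its expansions as a least fixpoint. There are at most $2^{2^{\mathrm{poly}(m)}}$ rounds. Each round tries every local rule with every tuple of at most $m$ known types. This stays within the time bound.

Finally, $f(Q_2)\le m$. By Lemma 2, an expansion of $\mathit{goal}$ satisfies $Q_2$ iff its type contains a CQ that satisfies $Q_2$ when its variables are read as new constants. Each such test can be done within the time bound, by trying all derivations of length at most $t(Q_2)$. We accept iff every type computed for $\mathit{goal}$ passes. ∎

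The argument uses stickiness only through Lemma 2. It therefore also confirms the 3ExpTime upper bound for $\mathsf{Cont}(\mathbb G,\mathbb{NR})$ stated in [2].
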